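# Minimax estimation of the hazard rate on the half-line with multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hazard rate of a lifetime $X$ observed through $Y=XU$, where $U$ is uniform on $[0,1]$ and independent of $X$. The loss is the quadratic loss weighted by the survival function, over the whole half-line. For Hölder hazard rates, we compute the minimax risk, up to constants, as an explicit function of the sample size and of the quantiles of $X$. A single estimator attains it, with no knowledge of the smoothness or of the tail and with no logarithmic loss. We deduce a necessary and sufficient condition for the rate known on compact sets to hold globally. Under a moment condition, three regimes appear, and in a range that we describe, linear methods are suboptimal by a power of the sample size.

**Keywords.** Hazard rate. Multiplicative censoring. Heavy tails. Isotonic estimation. Adaptive minimax estimation.

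**AMS Subject Classification.** 62G05; 62N01; 62C20.

## 1. Introduction

We want to recover the hazard rate $h=f_X/S$ of a positive random variable $X$, with density $f_X$ and survival function $S(x)=\mathbb P(X>x)$. The data are

$$Y_i=X_iU_i,\qquad i=1,\dots,2n,\tag{1}$$

where the $X_i$ are copies of $X$, the $U_i$ are uniform on $[0,1]$, and all these variables are independent. The sample size is taken even for convenience.

Model (1) is due to Vardi (1989). Estimators of the density were studied by Andersen and Hansen (2001) and by Brunel et al. (2016), who also treat the survival function. For general multiplicative errors, Belomestny and Goldenshluger (2020) obtain the pointwise minimax risk for the density, with its dependence on the estimation point. Brenner Miguel and Phandoidaen (2021) obtain global minimax rates for the survival function.

The hazard rate in model (1) was considered by Chagny, Comte and Roche (2016). Following Comte et al. (2011) and Plancade (2011), they minimise a regression contrast over linear spaces, and reach the rate $n^{-2\beta/(2\beta+3)}$ for a $\beta$-Hölder hazard rate. They work on a fixed interval $[0,\mathbf a]$, assume $\mathbb E[Y^2]<\infty$, and obtain bounds which blow up as $\mathbb P(Y>\mathbf a)\to0$. Yet the loss attached to their contrast,

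$$\|t-h\|_S^2=\int_0^\infty (t-h)^2(x)\,S(x)\,dx,$$

makes sense on the whole half-line. Indeed $\|h\|_S^2\le\|h\|_\infty$, whatever the tail of $X$. This leads to our question: *what is the minimax risk for this loss when no endpoint is fixed, and how does it depend on the tail?* For right-censored data, Brunel and Comte (2021) give risk bounds for hazard regression with non-compactly supported bases. We know of no such result in model (1).

We answer with matching non-asymptotic upper and lower bounds, expressed through the quantiles of $X$. In particular, under a bound on $\mathbb E[X^p]$, the minimax rate is $n^{-\varrho}$ with

$$\varrho=\min\left\{\frac{2\beta}{2\beta+3},\ \frac{\beta(p+1)}{\beta(p+3)+3},\ \frac{p}{p+1}\right\},$$

except at the two transition values of $p$, where it is $(\ln n/n)^{\varrho}$. If only the mean lifetime is bounded, then $\varrho=2\beta/(4\beta+3)$, which stays below $1/2$ however smooth $h$ is. We also show that linear methods cannot beat $n^{-p/(p+2)}$, even when they are given the true denominator $S$. They are therefore suboptimal for $p<2\beta/3$.

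Rates driven by the tail are known in density estimation from direct data: see Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014), whose adaptive bounds carry logarithmic factors, and Sart (2024) for the Hellinger loss. The gain of nonlinear over linear methods for sparse nonnegative signals goes back at least to Donoho et al. (1992).

Our procedure starts from an isotonic inverse estimator, in the spirit of van Es et al. (1998), and then smooths it, as in Mammen (1991) and Durot and Lopuhaä (2014). For a smooth, strictly monotone target, isotonising before smoothing usually has no first-order effect. Here it changes the rate. The resolution is chosen with a weighted form of the contrast of Chagny et al. (2016).

Section 2 defines the estimators, and Section 3 bounds their risk at a fixed resolution. Section 4 contains the selection rule and the main upper bound. Lower bounds and rates are given in Section 5, and all proofs in Section 6.

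## 2. Estimation procedure

### 2.1. Notations

Let $H(x)=\int_0^xh=-\ln S(x)$. For $\beta,L>0$, let $\mathcal H(\beta,L)$ be the set of functions $h:\mathbb R_+\to[0,L]$ with $\int_0^\infty h=\infty$ which are $m=\lceil\beta\rceil-1$ times differentiable and satisfy

$$|h^{(m)}(x)-h^{(m)}(y)|\le L|x-y|^{\beta-m},\qquad x,y\geq 0.$$

We set

$$s=\frac{\beta}{2\beta+3},\qquad N(x)=\frac{nS(x)}{1+x}.$$

The function $N$ decreases continuously from $n$ to $0$ and plays the role of a local sample size.

A *quantile sequence* of $h$ is a sequence $q=(q_k)_{k\ge0}$ such that $q_0=0$ and $S(q_k)=e^{-k}$. For $k\ge1$, let

$$Q_k=[q_{k-1},q_k],\qquad d_k=q_k-q_{k-1},\qquad \varepsilon_k=N(q_k)^{-s}=\left(\frac{e^k(1+q_k)}{n}\right)^{s}.$$

Since $\int_{Q_k}h=1$, we always have $d_k\ge1/L$. The quantity which governs the problem is

$$\Psi_n(q)=\sum_{k\ge1}e^{-k}\min\left\{d_k\varepsilon_k^2,\ \varepsilon_k,\ 1\right\}.\tag{2}$$

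### 2.2. A weighted regression contrast

In model (1), the density of $Y$ satisfies

$$f_Y(y)=\int_y^\infty\frac{f_X(x)}{x}dx=\frac{S(y)}{y}-\int_y^\infty\frac{S(x)}{x^2}dx,\qquad \mathbb P(Y>y)+yf_Y(y)=S(y).\tag{3}$$

Let $t$ be bounded and Lipschitz, and assume that $t$ has compact support or that $\mathbb E[X]<\infty$. Conditioning on $X$ gives

$$\mathbb E\left[t(Y)+Yt'(Y)\right]=\mathbb E[t(X)]=\int thS.\tag{4}$$

Consider the positive measures

$$\mu^y(dx)=\mathbf 1_{[0,y)}(x)dx+y\,\delta_y(dx),\qquad \mu_n=\frac1n\sum_{i=1}^n\mu^{Y_i},\qquad \mu_n'=\frac1n\sum_{i=n+1}^{2n}\mu^{Y_i}.$$

By (3), both $\mu_n$ and $\mu'_n$ have mean $S(x)dx$. The integral $\int t^2d\mu_n$ is the squared empirical norm of Chagny et al. (2016).

For a compactly supported Lipschitz weight $w\ge0$ and a function $t$ which is Lipschitz on the support of $w$, define

$$\gamma_w(t)=\int t^2w\,d\mu_n'-\frac2n\sum_{i=n+1}^{2n}\left[(wt)(Y_i)+Y_i(wt)'(Y_i)\right].$$

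Writing $\|t\|_w^2=\int t^2wS$, we get $\mathbb E[\gamma_w(t)]=\|t-h\|_w^2-\|h\|_w^2$. No boundary correction is needed.

### 2.3. Definition of the hazard rate estimators

Let $M_n(x)=\mu_n([0,x])$. Let $\widehat M$ be the least concave majorant of $M_n$ on $\mathbb R_+$, and let $\widehat S$ be the right derivative of $\widehat M$. Then $\widehat S$ is a nonincreasing step function with bounded support, and $0\le\widehat S\le2$ because $M_n(x)\le2x$. We put

$$\widehat H=-\ln\widehat S,\qquad \widehat N(x)=\frac{n\widehat S(x)}{1+x}.$$

Fix an integer $r\ge1$ and a $C^2$ kernel $K$ supported in $[1/3,2/3]$, with $\int K=1$ and $\int x^iK(x)dx=0$ for $1\le i\le r$. For $j\ge1$, set $b=2^{-j}$ and $K_b=b^{-1}K(\cdot/b)$. The intervals $[mb,(m+1)b]$, $m\in\mathbb N$, are the *cells* of level $j$, and the points of $(b/r)\mathbb N$ are the *nodes*.

Given a measure $\nu$, let $\Pi_j\nu$ be the continuous function which is a polynomial of degree at most $r$ on each cell and equals $\int K_b(y-x)\nu(dy)$ at each node $x$. Our estimators are

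$$\widehat h_0=0,\qquad \widehat h_j=\Pi_j(d\widehat H),\quad j\ge1.$$

For an integer $z$, they are well defined on $[0,z]$ as soon as $\widehat S(z+1)>0$. They depend only on $Y_1,\dots,Y_n$.

## 3. Upper bound on the risk at a fixed resolution

**Proposition 3.1.** *Let $h\in\mathcal H(\beta,L)$ with $\beta\le r+1$, and let $\Gamma\ge1$. Let $I=[a,a']$ have integer endpoints $0\le a<a'$, and let $j\geq 1$. Assume that $N(a)\le\Gamma N(a')$ and $2^j\le\Gamma N(a')$. Set*

$$\Omega=\left\{\widehat S(a)\le\Gamma S(a),\ \widehat S(a')\ge S(a')/\Gamma\right\},\qquad v_j=\frac{8^j}{N(a')}.$$

*Then, with $C$ depending only on $\beta,L,r,K,\Gamma$,*

$$\mathbb E\left[\mathbf 1_\Omega\int_a^{a'-1}(\widehat h_j-h)^2\right]\le C\min\left\{|I|\,4^{-j\beta},\,2^{-j\beta}\right\}+C\min\left\{|I|\,v_j,\,\sqrt{v_j}\right\}.$$

The terms proportional to $|I|$ are the usual squared bias and variance. The point of the proposition is that both also admit bounds which do not depend on the length of $I$. For the bias, this holds because $h\ge0$ and $\int_Ih\le\ln\Gamma$. For the variance, it comes from the monotonicity of $\widehat H$.

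## 4. Model selection

The best resolution depends on the local sample size, so we select it separately on each dyadic level set of $\widehat N$. The functions $\varphi_m(x)=(1-|x-m|)_+$, $m\in\mathbb N$, form a partition of unity on $\mathbb R_+$. For $l\in\mathbb N$, let

$$B_l=\left\{m\in\mathbb N:\ 2^l\le\widehat N(m)<2^{l+1}\right\},\qquad w_l=\sum_{m\in B_l}\varphi_m .$$

Each $B_l$ is a finite set of consecutive integers, and is empty if $2^l>2n$. When $B_l\neq\emptyset$, denote the support of $w_l$ by $[y_l,z_l]$.

We say that $l$ is *retained* if $B_l\ne\emptyset$ and $\widehat H(z_l+1)\le\widehat H(y_l)+l$. In that case, set $J_l=1+\lfloor l/3\rfloor$ and

$$\widehat\jmath_l\in\arg\min_{0\le j\le J_l}\left\{\gamma_{w_l}(\widehat h_j)+\frac{z_l\,8^j}{n}\right\},\qquad \widetilde h_l=\widehat h_{\widehat\jmath_l}.$$

Otherwise, set $\widetilde h_l=0$. The final estimator is

$$\widehat h=\sum_{l\ge0}w_l\widetilde h_l .$$

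It depends only on the data, $r$ and $K$. The penalty contains no unknown quantity.

**Theorem 4.1.** *Let $0<\beta\le r+1$ and $L>0$. There is a constant $C$, depending only on $\beta,L,r,K$, such that for every $n\ge1$, every $h\in\mathcal H(\beta,L)$ and every quantile sequence $q$ of $h$,*

$$\mathbb E\left[\|\widehat h-h\|_S^2\right]\le C\,\Psi_n(q).$$

No tail assumption is made. By dominated convergence, $\Psi_n(q)\to0$ for every $q$, so $\widehat h$ is consistent at every $h\in\mathcal H(\beta,L)$.

## 5. Lower bounds and rates of convergence

### 5.1. The minimax risk

For a class $\mathcal G$ of hazard rates, let

$$\mathcal R_n(\mathcal G)=\inf_{\check h}\sup_{h\in\mathcal G}\mathbb E\left[\|\check h-h\|_S^2\right],$$

where the infimum runs over all estimators based on (1). Let $\mathcal H(\beta,L;q)$ be the set of $h\in\mathcal H(\beta,L)$ which admit $q$ as a quantile sequence.

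**Theorem 5.1.** *For all $\beta,L>0$ there are $d_*,c,C>0$ such that, for every $n\ge1$ and every sequence $q$ with $q_0=0$ and $\inf_kd_k\ge d_*$,*

$$c\,\Psi_n(q)\le\mathcal R_n\big(\mathcal H(\beta,L;q)\big)\le C\,\Psi_n(q).$$

Thus Theorem 4.1 cannot be improved by more than a constant, even by an estimator which knows $\beta$, $L$ and $q$. Some condition on the $d_k$ is needed, since the class is empty if one of them is below $1/L$.

**Corollary 5.1.** *Let $q$ be as in Theorem 5.1, and let $S$ be any survival function with $S(q_k)=e^{-k}$ for all $k$. Then $\mathcal R_n(\mathcal H(\beta,L;q))=O(n^{-2\beta/(2\beta+3)})$ if and only if*

$$\int_0^\infty\left(x^{2\beta}S(x)^3\right)^{1/(2\beta+3)}dx<\infty .$$

### 5.2. Moment classes

Let $\mathcal H_p(\beta,L,A)=\{h\in\mathcal H(\beta,L):\mathbb E[X^p]\le A\}$, and

$$p_0=\frac{\beta}{\beta+3},\qquad p_1=1+\frac{4\beta}{3}.$$

**Corollary 5.2.** *Let $\beta,L,p>0$. There is $A_0=A_0(\beta,L,p)$ such that, for $A\ge A_0$ and $n\ge2$,*

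$$\mathcal R_n\big(\mathcal H_p(\beta,L,A)\big)\asymp\begin{cases}
n^{-2\beta/(2\beta+3)} & \text{if } p>p_1,\\[2pt]
(\ln n/n)^{2\beta/(2\beta+3)} & \text{if } p=p_1,\\[2pt]
n^{-\beta(p+1)/(\beta(p+3)+3)} & \text{if } p_0<p<p_1,\\[2pt]
(\ln n/n)^{\beta/(2\beta+3)} & \text{if } p=p_0,\\[2pt]
n^{-p/(p+1)} & \text{if } p<p_0,
\end{cases}$$

*with constants independent of $n$. The estimator $\widehat h$ attains these rates simultaneously for all $\beta\le r+1$ and all $L,p,A$.*

The three regimes correspond to the three entries of the minimum in (2). In the first, the least favourable perturbations fill a fixed fraction of $Q_k$. In the second, their number is limited by the constraint $\int_{Q_k}h=1$. In the third, observations near $q_k$ are too scarce to locate even a bump of unit size.

### 5.3. Linear methods

We consider two families of procedures, both of which may use the true $S$.

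**(a)** Quotients with a linear numerator:
$$\check h(x)=\frac1{S(x)}\cdot\frac1{2n}\sum_{i=1}^{2n}T(x,Y_i),$$
where $T$ is a deterministic measurable function.

**(b)** Projection estimators:
$$\check h=\arg\min_{t\in\mathcal S}\Big\{\|t\|_S^2-\frac1n\sum_{i=1}^{2n}[t(Y_i)+Y_it'(Y_i)]\Big\},$$
where $\mathcal S\subset\mathbb L^2(\mathbb R_+)$ is a deterministic finite-dimensional space of Lipschitz functions.

Family (b) is the half-line version of the estimator of Chagny et al. (2016), with the empirical norm replaced by its expectation. Both $T$ and $\mathcal S$ may depend on $n,\beta,L,p,A$.

**Proposition 5.1.** *In the setting of Corollary 5.2, there is $c=c(\beta,L,p)>0$ such that every procedure of type* (a) *or* (b) *satisfies*

$$\sup_{h\in\mathcal H_p(\beta,L,A)}\mathbb E\left[\|\check h-h\|_S^2\right]\ge c\,n^{-p/(p+2)}.$$

This exceeds the minimax rate by a power of $n$ whenever $p<2\beta/3$. For instance, with $p=1$ and $\beta=3$, the rate on a compact set is $n^{-2/3}$ and the minimax rate on $\mathbb R_+$ is $n^{-2/5}$, while procedures (a) and (b) cannot do better than $n^{-1/3}$.

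## 6. Proofs

Below, $c$ and $C$ denote positive constants which may change from line to line. They depend only on the parameters allowed in the statement being proved.

### 6.1. Preliminary remarks

*About the operators $\Pi_j$.* Let $y<z$ be integers and $b=2^{-j}$. Norms on the polynomials of degree at most $r$ are equivalent, and each point lies in at most $r+1$ intervals $[x,x+b]$ with $x$ a node. Hence, for a positive measure $\nu$,

$$b\sup_{[y,z]}|\Pi_j\nu|+\int_y^z|\Pi_j\nu|\le C\nu((y,z+1]),\tag{5}$$

and for a signed measure $\nu$,

$$\int_y^z(\Pi_j\nu)^2\le Cb\sum_{\text{nodes }x\in[y,z]}(\Pi_j\nu)(x)^2.\tag{6}$$

Moreover $\Pi_j(P\,dx)=P$ for every polynomial $P$ of degree at most $r$. A Taylor expansion on each cell then gives, for $\beta\le r+1$,

$$\|\Pi_j(dH)-h\|_\infty\le Cb^\beta.\tag{7}$$

*About the estimator $\widehat S$.* For $u\ge0$ and $0<b\le1$, let

$$R(u,b)=\frac1{bS(u)}\sup_{u\le v\le u+b}\left|\int_u^v(\widehat S-S)\right|.$$

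The next lemma, proved in Section 6.7.1, localises the inequality of Marshall (1970). It is related to the sliding-window contraction of Yang and Barber (2019). We need a version anchored at one point, free of logarithms, and insensitive to the larger noise on the left of that point.

**Lemma 6.1.** *There is a numerical constant $C$ such that*

$$\mathbb E[R(u,b)^4]^{1/4}\le C\left\{(bN(u))^{-1/2}+(bN(u))^{-1}\right\}.$$

Let $\lambda=2e^L$, so that $N(x)\le\lambda N(x+1)$ for all $x$. Let $\mathcal E(x)=\{\lambda^{-1}\le\widehat S(x)/S(x)\le\lambda\}$. By monotonicity,

$$\widehat S(x)\ge\int_x^{x+1}\widehat S\ge S(x)\left(e^{-L}-R(x,1)\right).$$

Likewise $\widehat S(x)\le e^LS(x)(1+R(x-1,1))$ if $x\ge1$, while $\widehat S(x)\le2\le\lambda S(x)$ if $x<1$. Lemma 6.1 and the Markov inequality give

$$\mathbb P(\mathcal E(x)^c)\le CN(x)^{-2},\tag{8}$$

the bound being trivial when $N(x)<1$.

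*About the selection rule.* The following lemma is proved in Section 6.7.2.

**Lemma 6.2.** *Let $w=\sum_{m\in B}\varphi_m$, where $B\subset\mathbb N$ is a finite nonempty set of consecutive integers, and let $[y,z]$ be its support. Let $\Gamma\ge1$, and let $t_0=0,t_1,\dots,t_J$ be deterministic continuous functions on $[y,z]$. Assume that $t_j$ is a polynomial of degree at most $r$ on each cell of level $j$, and that $|t_j|\le\Gamma2^j$. Let $\widehat\jmath$ minimise $\gamma_w(t_j)+z8^j/n$. Then*

$$\mathbb E\|t_{\widehat\jmath}-h\|_w^2\le3\|h\|_w^2+C\Gamma^24^J\frac zn.\tag{9}$$

*If moreover $2^J\le\Gamma N(z)$, then for every $j^*\le J$,*

$$\mathbb E\|t_{\widehat\jmath}-h\|_w^2\le3\|t_{j^*}-h\|_w^2+C_\Gamma\frac{z8^{j^*}}n.\tag{10}$$

*Here $C$ depends only on $L,r$, and $C_\Gamma$ only on $L,r,\Gamma$.*

### 6.2. Proof of Proposition 3.1

Set $b=2^{-j}$, $\sigma=S(a')$ and $\delta=(bN(a'))^{-1/2}$. Then $\delta\le\sqrt\Gamma$ and $\delta/b=\sqrt{v_j}$. On $I$ we have $\sigma\le S\le\Gamma\sigma$, so that $\int_Ih\le\ln\Gamma$. On $\Omega$,

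$$\sigma/\Gamma\le\widehat S\le\Gamma^2\sigma\quad\text{on } I.\tag{11}$$

*Bias term.* By (5) and (7), the function $\Pi_j(dH)-h$ is bounded by $Cb^\beta$ and has $\mathbb L^1$-norm at most $C$ on $[a,a'-1]$. Its squared $\mathbb L^2$-norm there is thus at most $C\min\{|I|b^{2\beta},b^\beta\}$.

*Stochastic term.* For a node $x\in[a,a'-1]$, let

$$Z_x=\int K_b(y-x)\,d(\widehat H-H)(y),\qquad R_x=R(x,b).$$

Lemma 6.1 gives $\mathbb E[R_x^2]\le C\delta^2$. By (6), it remains to prove that

$$\mathbb E\Big[\mathbf 1_\Omega\,b\sum_xZ_x^2\Big]\le C\min\left\{|I|\,\delta^2/b^2,\ \delta/b\right\}.\tag{12}$$

*First bound in (12).* Let $y\in[x+b/3,x+2b/3]$ and $0<\tau\le b/3$. Comparing $\widehat S(y)$ with the averages of $\widehat S$ over $[y-\tau,y]$ and $[y,y+\tau]$, we get

$$|\widehat S(y)-S(y)|\le S(x)\left(L\tau+2bR_x/\tau\right).$$

If $R_x\le1$, take $\tau=b\sqrt{R_x}/3$ (or let $\tau\to0$ if $R_x=0$). If $R_x>1$, use (11). In both cases, $(\widehat S(y)/S(y)-1)^2\le CR_x$ on $\Omega$.

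Integration by parts gives $Z_x=\int K_b'(y-x)\ln(\widehat S/S)(y)dy$. By (11), $|\ln(\widehat S/S)-(\widehat S/S-1)|\le C(\widehat S/S-1)^2$. Hence, with $g=K_b'(\cdot-x)/S$,

$$|Z_x|\le\left|\int g\,(\widehat S-S)\right|+\frac{CR_x}{b}\le bS(x)R_x\int|g'|+\frac{CR_x}{b}\le\frac{CR_x}b\quad\text{on }\Omega.$$

Here we integrated by parts again and used $\int|g'|\le C/(b^2\sigma)$. Therefore

$$\mathbb E[\mathbf 1_\Omega\,bZ_x^2]\le C\delta^2/b.\tag{13}$$

There are at most $C|I|/b$ nodes, which proves the first bound.

*Second bound in (12).* Cut $I$ deterministically into at most $1+\delta^{-1}\ln\Gamma\le C/\delta$ intervals, on each of which $H$ increases by at most $\delta$. Such partitions are classical in isotonic regression; see Zhang (2002). For at most $C/\delta$ nodes $x$, the interval $[x,x+b]$ is not contained in a single piece. By (13), these nodes contribute at most $C\delta/b$.

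Now fix a piece, and let $x'\le x''$ be the first and last nodes of $[a,a'-1]$ for which $[x,x+b]$ lies in it, if there are any. Since $d\widehat H$ and $dH$ are positive measures,

$$\sum_{x'\le x\le x''}|Z_x|\le\frac Cb\left\{\widehat H(x''+2b/3)-\widehat H(x'+b/3)+\delta\right\}.$$

Comparison with the averages over $[x',x'+b/3]$ and $[x''+2b/3,x''+b]$ gives

$$\widehat S(x'+b/3)\le S(x')+3S(x')R_{x'},\qquad \widehat S(x''+2b/3)\ge S(x''+b)-6S(x'')R_{x''}.$$

Also $S(x')-S(x''+b)\le\delta S(x')$. By (11), the increment of $\widehat H$ above is thus at most $C(\delta+R_{x'}+R_{x''})$ on $\Omega$. Consequently,

$$\mathbb E\Big[\mathbf 1_\Omega\,b\sum_{x'\le x\le x''}Z_x^2\Big]\le b\,\mathbb E\Big[\mathbf 1_\Omega\Big(\sum_{x'\le x\le x''}|Z_x|\Big)^2\Big]\le C\delta^2/b .$$

A whole piece therefore obeys the same bound as a single node. Summing over the pieces, of which there are at most $C/\delta$, proves (12). $\square$

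### 6.3. Proof of Theorem 4.1

Let $w_\infty=1-\sum_lw_l$. By convexity,

$$\|\widehat h-h\|_S^2\le\sum_{l:\,2^l\le2n}\|\widetilde h_l-h\|_{w_l}^2+\int w_\infty h^2S.\tag{14}$$

*Localisation of the blocks.* Fix $l$ with $2^l\le2n$. Let $a(t)=\min\{x\ge0:N(x)\le t\}$, and set

$$a_2=a(2\lambda2^l),\quad a_3=a\big(2^l/(2\lambda)\big),\quad a_1=(\lceil a_2\rceil-1)_+,\quad a_4=\lceil a_3\rceil+1.$$

Then $a_3>0$ and $N(a_3)=2^l/(2\lambda)$. Also $N(a_2)\le2\lambda2^l$, with equality if $a_2>0$. Put $I_l=[a_1,a_4]$, $\sigma_l=S(a_4)$ and $\eta_l=2^{-ls}$. For $x\in I_l$,

$$\frac{2^l}{2\lambda^3}\le N(x)\le2\lambda^22^l,\qquad \sigma_l\le S(x)\le4\lambda^5\sigma_l,\qquad \frac{1+x}n\le C\sigma_l2^{-l}.\tag{15}$$

Let $l_0=\lceil\ln(4\lambda^7)\rceil$. Define $G_l=\bigcap_{i=1}^4\mathcal E(a_i)$ if $l\ge l_0$, and $G_l=\emptyset$ otherwise. By (8),

$$\mathbb P(G_l^c)\le C4^{-l}.\tag{16}$$

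On $G_l$, we have $\widehat N(a_3)\le2^{l-1}$, and $\widehat N(a_2)\ge2^{l+1}$ if $a_2>0$. Hence $B_l\subset[a_2,a_3)$. Moreover $\widehat H(a_4)-\widehat H(a_1)\le l_0$. So, on $G_l\cap\{B_l\ne\emptyset\}$, we have $[y_l,z_l]\subset[a_1,a_4-1]$ and $l$ is retained.

*Upper bound on $G_l$.* We may assume $B_l\neq\emptyset$. By (5), $|\widehat h_j|\le Cl_02^j$ on $[y_l,z_l]$. By (15), $2^{J_l}\le CN(a_4)\le CN(z_l)$. We can thus apply (10) conditionally on $Y_1,\dots,Y_n$, with a constant $\Gamma$ and with $j^*=1+\lfloor l/(2\beta+3)\rfloor\le J_l$. This choice satisfies

$$2^{-j^*\beta}\le\eta_l,\qquad 8^{j^*}2^{-l}\le8\eta_l^2.$$

The last term of (10) is at most $C\sigma_l\eta_l^2$, by (15). The first term is controlled by Proposition 3.1 on $I_l$, whose event $\Omega$ contains $G_l$ when the constant $\Gamma$ is large enough. Since $|I_l|\ge1\ge\eta_l$, we obtain

$$\mathbb E\left[\mathbf 1_{G_l}\|\widetilde h_l-h\|_{w_l}^2\right]\le C\sigma_l\min\{|I_l|\eta_l^2,\eta_l\}.\tag{17}$$

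*Upper bound on $G_l^c$.* If $l$ is retained, (5) allows us to apply (9) with $\Gamma=C(l+1)$, and $(l+1)^24^{J_l}\le C2^l$. If not, $\widetilde h_l=0$. Setting $z_l=0$ when $B_l=\emptyset$, we have in all cases

$$\mathbb E\left[\|\widetilde h_l-h\|_{w_l}^2\,\middle|\,Y_1,\dots,Y_n\right]\le3\|h\|_{w_l}^2+C2^lz_l/n.\tag{18}$$

To control $z_l$, let $W$ be the number of $i\le n$ with $Y_i>a_3$. Take $x\ge2a_3$ with $\widehat S(x)>0$, and let $t>x$ be the next vertex of $\widehat M$, so that $\widehat M(t)=M_n(t)$. By concavity,

$$\widehat S(x)\le\frac{\widehat M(t)-\widehat M(a_3)}{t-a_3}\le\frac{\mu_n((a_3,t])}{t-a_3}\le\frac{2tW}{n(t-a_3)}\le\frac{4W}n .$$

Applying this to $x=\max B_l$, when this point is at least $2a_3$, shows that $z_l\le1+2a_3+4W2^{-l}$. The variable $W$ is binomial, with mean at most $nS(a_3)\le2^l(1+a_3)$. Hence $\mathbb E[z_l^2]\le C(1+a_3)^2$. By the Cauchy–Schwarz inequality, (15) and (16),

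$$\mathbb E\left[\mathbf 1_{G_l^c}2^lz_l/n\right]\le C(1+a_3)/n\le C\sigma_l2^{-l}\le C\sigma_l\eta_l^2.\tag{19}$$

Next, let $\pi(m)$ be the probability that there is no $l$ for which $m\in B_l$ and $G_l$ occurs. If $N(m)\ge\lambda$, then on $\mathcal E(m)$ the integer $m$ belongs to some $B_l$ with $N(m)/(2\lambda)<2^l\le2n$. Thus (8) and (16) give $\pi(m)\le C\min\{1,N(m)^{-2}\}$ for all $m$. It follows that

$$\mathbb E\Big[\sum_l\mathbf 1_{G_l^c}\|h\|_{w_l}^2+\int w_\infty h^2S\Big]=\sum_m\pi(m)\int\varphi_mh^2S\le C\int h^2S\min\{1,N^{-1}\}.\tag{20}$$

*Conclusion.* From (14) and (17)–(20),

$$\mathbb E\|\widehat h-h\|_S^2\le C\sum_l\sigma_l\min\{|I_l|\eta_l^2,\eta_l\}+C\int h^2S\min\{1,N^{-1}\}.\tag{21}$$

Let $\bar\varepsilon_k=\min\{1,\varepsilon_k\}$. If $I_l$ meets $Q_k$, then (15) gives $\sigma_l\le e^{1-k}$ and $N(q_k)\le C2^l$, whence $\eta_l\le C\bar\varepsilon_k$. The map $t\mapsto\min\{t\eta_l^2,\eta_l\}$ is subadditive, and $(\eta_l)$ is a geometric sequence. So the sum in (21) is at most

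$$C\sum_ke^{-k}\sum_{l:\,\eta_l\le C\bar\varepsilon_k}\min\{d_k\eta_l^2,\eta_l\}\le C\sum_ke^{-k}\min\{d_k\bar\varepsilon_k^2,\bar\varepsilon_k\}\le C\Psi_n(q).$$

Finally, $\int_{Q_k}h^2S\le Le^{1-k}$, and $\min\{1,N^{-1}\}\le\bar\varepsilon_k^2$ on $Q_k$ because $2s<1$. As $d_k\ge1/L$, the integral in (21) is also at most $C\Psi_n(q)$. $\square$

### 6.4. Proof of Theorem 5.1

The upper bound is Theorem 4.1 with $r=\lceil\beta\rceil$. We prove the lower bound.

*Construction.* Fix a $C^\infty$ function $\zeta\ge0$ with support in $(0,1/2)$ and $\int\zeta=1$. The *bump of mass $\alpha$ and scale $b$ at $x$* is the function $\alpha b^{-1}\zeta((\cdot-x)/b)$. There is $\kappa_0=\kappa_0(\beta,L)\in(0,1/2]$ with the following property. A locally finite sum of bumps with disjoint supports satisfies the sup-norm and Hölder constraints of $\mathcal H(\beta,L)$, provided each bump has $\alpha\le\kappa_0\min\{b,b^{\beta+1}\}$.

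Let $d_*=4/\kappa_0$. For $\kappa\le\kappa_0$, set

$$b_k=\bar\varepsilon_k^{\,1/\beta},\qquad \alpha_k=\kappa b_k^{\beta+1},\qquad m_k=\left\lfloor\min\left\{\frac{d_k}{4b_k},\,b_k^{-\beta-1}\right\}\right\rfloor\ge1,$$

where $\bar\varepsilon_k=\min\{1,\varepsilon_k\}$. In $[q_k-d_k/2,\,q_k-d_k/4]$, choose $m_k$ adjacent intervals of length $b_k$, called *slots*.

In each slot $[x,x+b_k]$, place a bump of mass $\alpha_k$ and scale $b_k$, either at $x$ or at $x+b_k/2$. Add a *terminal bump* of mass $1-m_k\alpha_k\in[1/2,1]$ and scale $d_*/4$ at $q_k-d_*/4$. Whatever the choices in the slots, the resulting function has integral $1$ on each $Q_k$, and so belongs to $\mathcal H(\beta,L;q)$.

*Distance between neighbours.* Let $h$ and $\bar h$ differ in a single slot $D\subset Q_k$. Their survival functions agree outside $D$ and differ by at most $e^{1-k}\alpha_k$ on $D$. Since $D\subset[q_k/2,q_k]$, formula (3) gives

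$$|f_Y(y)-\bar f_Y(y)|\le Ce^{-k}\alpha_k\left(\frac{\mathbf 1_D(y)}{q_k}+\frac{b_k}{q_k^2}\mathbf 1_{\{y\le q_k-d_k/4\}}\right).$$

Thanks to the terminal bump, $f_Y(y)\ge e^{-k}/(2q_k)$ for $y\le q_k-d_k/4$. Therefore

$$\int\frac{(f_Y-\bar f_Y)^2}{f_Y}\le C\,\frac{e^{-k}\alpha_k^2b_k}{q_k}.\tag{22}$$

Since $b_k^{2\beta+3}\le e^k(1+q_k)/n$, this is at most $C\kappa^2/n$. For $\kappa$ small enough, the Kullback divergence between the laws of the two samples is at most $1/2$. By the Pinsker inequality, so is their total variation distance.

*Assouad's argument* (see Tsybakov, 2009, Section 2.7.2). For any estimator $\check h$, the average of its two risks on $D$, under $h$ and under $\bar h$, is at least

$$\frac18e^{-k}\int_D(h-\bar h)^2\ge c\,e^{-k}b_k^{2\beta+1}.$$

Fix $k_1\geq 1$. Make the choices independent and uniform in the slots of $Q_1,\dots,Q_{k_1}$, and fix them elsewhere. Summing over the slots, the average risk of $\check h$ is at least

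$$c\sum_{k\le k_1}e^{-k}m_kb_k^{2\beta+1}\ge c\sum_{k\le k_1}e^{-k}\min\{d_k\bar\varepsilon_k^2,\bar\varepsilon_k\}.$$

Since $d_k\ge1$, the last minimum equals $\min\{d_k\varepsilon_k^2,\varepsilon_k,1\}$. We conclude by letting $k_1\to\infty$. $\square$

### 6.5. Proof of Corollaries 5.1 and 5.2

*Corollary 5.1.* As $n\to\infty$, the quantity $n^{2s}\Psi_n(q)$ increases to

$$\sum_ke^{-k(1-2s)}d_k(1+q_k)^{2s}\asymp\int_0^\infty(1+x)^{2s}S(x)^{1-2s}dx.$$

Since $1-2s=3/(2\beta+3)$, the result follows from Theorem 5.1.

*Corollary 5.2, for $p\notin\{p_0,p_1\}$.* We have $\mathbb E[X^p]\asymp\sum_ke^{-k}q_k^p$, with numerical constants. For $x\ge1$, let

$$\epsilon(x)=(x^{1+p}/n)^s,\qquad g(x)=x^{-p}\min\{x\epsilon(x)^2,\epsilon(x),1\}.$$

Put $x_1=n^{s/(1+s+sp)}$ and $x_2=n^{1/(1+p)}$. The three entries of the minimum are active on $[1,x_1]$, $[x_1,x_2]$ and $[x_2,\infty)$ respectively. On these intervals, $g$ is proportional to a power of $x$, with exponents

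$$(1-2s)(p_1-p),\qquad(1-s)(p_0-p),\qquad-p.$$

None of these vanishes, so $\sum_kg(e^{k/p})\le C\max g$. The maximum equals:

- $g(1)=n^{-2s}$ if $p>p_1$;
- $g(x_1)=x_1^{-1-p}$ if $p_0<p<p_1$;
- $g(x_2)=x_2^{-p}$ if $p<p_0$.

These are the announced rates. On $\mathcal H_p(\beta,L,A)$ we have $d_k\le1+q_k\le Ce^{k/p}$. The $k$-th term of $\Psi_n(q)$ is then at most $Cg(e^{k/p})$, and Theorem 4.1 gives the upper bound.

For the lower bound, fix $k_0\ge1$ and take

$$q_k=d_*\left(k+e^{k_0/p}\mathbf 1_{\{k\ge k_0\}}\right).\tag{23}$$

Then $\mathcal H(\beta,L;q)\subset\mathcal H_p(\beta,L,A_0)$, with $A_0$ independent of $k_0$. Moreover $d_{k_0}\asymp q_{k_0}\asymp e^{k_0/p}$, so that $\Psi_n(q)\ge cg(e^{k_0/p})$. Choose $k_0$ so that $e^{k_0/p}$ is within a factor $e^{1/p}$ of the maximiser of $g$, and apply Theorem 5.1.

*Corollary 5.2, for $p\in\{p_0,p_1\}$.* Let $\varrho=2s$ if $p=p_1$, and $\varrho=s$ if $p=p_0$. Let $u_k=e^{-k}(1+q_k)^p$, so that $\sum_ku_k\le C$. In (2), use the first entry of the minimum if $p=p_1$, and the second if $p=p_0$. The $k$-th term is then at most $n^{-\varrho}u_k^{1-\varrho}$. With $k_n=\lceil\ln n\rceil$, the Hölder inequality gives

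$$\Psi_n(q)\le n^{-\varrho}\sum_{k\le k_n}u_k^{1-\varrho}+\sum_{k>k_n}e^{-k}\le C(\ln n/n)^\varrho .$$

Conversely, take $q_k=d_*\big(k+(e^{\min(k,k_n)}/k_n)^{1/p}\big)$ for $k\ge1$. The $p$-th moment is again bounded by a constant $A_0$. Choose a nondegenerate compact interval $\Theta$, independent of $n$, such that for $\theta\in\Theta$ the number $n^\theta$ lies in $(1,x_1)$ if $p=p_1$, and in $(x_1,x_2)$ if $p=p_0$.

For $n$ large, at least $c\ln n$ integers $k$ satisfy $\theta:=k/(p\ln n)\in\Theta$. Uniformly over these integers,

$$k\le k_n,\qquad d_k\asymp q_k=n^{\theta+o(1)},\qquad \varepsilon_k=\epsilon(n^\theta)n^{o(1)},\qquad u_k\asymp1/\ln n .$$

The entry used above is therefore the smallest one, and the $k$-th term is of order $n^{-\varrho}(\ln n)^{\varrho-1}$. Hence $\Psi_n(q)\ge c(\ln n/n)^\varrho$. The finitely many remaining values of $n$ are handled by decreasing $c$. Theorem 5.1 ends the proof. $\square$

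### 6.6. Proof of Proposition 5.1

Take $q$ as in (23), with $k_0=\lceil\frac p{p+2}\ln n\rceil$. Let $x_0=e^{k_0/p}$ and $\sigma=e^{-k_0}$, so that

$$x_0^2/n\asymp\sigma\asymp n^{-p/(p+2)}.$$

Let $h_0$ consist only of the terminal bumps of Section 6.4, each with mass $1$. Choose $m=\lfloor d_{k_0}/4\rfloor\asymp x_0$ slots of length $1$ in the third quarter of $Q_{k_0}$.

For $i\le m$, define $h_i^+$ (resp. $h_i^-$) from $h_0$ by adding a bump of mass $\kappa_0$ and scale $1$ in the left (resp. right) half of slot $i$, and by reducing the terminal mass in $Q_{k_0}$ to $1-\kappa_0$. All these functions lie in $\mathcal H_p(\beta,L,A_0)$. Denote the survival functions by $S_0,S_i^\pm$ and the densities of $X$ by $f_i^\pm$. Then $S_0/e\le S_i^\pm\le S_0$.

The computation leading to (22) still holds with the density of $Y$ under $h_0$ in the denominator. By the Cauchy–Schwarz inequality, it gives

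$$\left(\mathbb E_i^+[\phi(Y)]-\mathbb E_i^-[\phi(Y)]\right)^2\le C\frac{\sigma}{x_0}\operatorname{Var}_0(\phi(Y))\tag{24}$$

for every integrable $\phi$. The functions $e_i=(h_i^+-h_i^-)/\|h_i^+-h_i^-\|_{S_0}$ have disjoint supports, so they are orthonormal for $\|\cdot\|_{S_0}$. We also have

$$\|h_i^+-h_i^-\|_{S_0}\asymp\left\|\frac{f_i^+-f_i^-}{S_0}\right\|_{S_0}\asymp\sqrt\sigma,\qquad \int e_i(f_i^+-f_i^-)\ge c\sqrt\sigma .$$

Suppose that the maximal risk of $\check h$ is at most $\tau\sigma$.

*Case (a).* Let $\phi_i(y)=\int T(x,y)e_i(x)dx$. Then $\langle\check h,e_i\rangle_S$ is the empirical mean of $\phi_i$, while $\langle h,e_i\rangle_S=\int e_if_X$. Hence $|\mathbb E_i^\pm[\phi_i(Y)]-\int e_if_i^\pm|\le\sqrt{\tau\sigma}$.

*Case (b).* Let $t_i$ be the orthogonal projection of $e_i$ onto $\mathcal S$ for $\|\cdot\|_{S_0}$, and let $\phi_i(y)=t_i(y)+yt_i'(y)$. Since $\check h\in\mathcal S$, both $h_i^+$ and $h_i^-$ lie within distance $C\sqrt{\tau\sigma}$ of $\mathcal S$. Thus $\|t_i-e_i\|_{S_0}\le C\sqrt\tau$. The laws under consideration have finite means, so (4) gives $\mathbb E_i^\pm[\phi_i(Y)]=\int t_if_i^\pm$. Under $h_0$, the normal equations show that $\langle\check h,e_i\rangle_{S_0}=\langle\check h,t_i\rangle_{S_0}$ is the empirical mean of $\phi_i$.

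In both cases,

$$\mathbb E_i^+[\phi_i(Y)]-\mathbb E_i^-[\phi_i(Y)]\ge(c-C\sqrt\tau)\sqrt\sigma.$$

If $\tau$ is a small enough constant, (24) yields $\operatorname{Var}_0(\phi_i(Y))\ge cx_0$. By the Bessel inequality,

$$\mathbb E_0\|\check h-h_0\|_{S_0}^2\ge\sum_{i=1}^m\frac{\operatorname{Var}_0(\phi_i(Y))}{2n}\ge c\,\frac{x_0^2}n\ge c'\sigma .$$

The maximal risk is therefore always at least $\min\{\tau,c'\}\sigma$. $\square$

### 6.7. Proof of technical lemmas

#### 6.7.1. Proof of Lemma 6.1

Let $\omega=\min\{1,S(u)/S\}$. Then $\omega=1$ on $[u,\infty)$, and $\omega S=\min\{S,S(u)\}$ is nonincreasing. Define

$$V(t)=\int_{[0,t]}\omega\,(d\mu_n-S\,dx)-\int_{[0,u]}\omega\,(d\mu_n-S\,dx),\qquad T=\sup_{t\ge0}\frac{|V(t)|}{b+|t-u|}.$$

*Step 1: $R(u,b)\le5T/S(u)$.* The set $\mathcal C=\{\widehat M=M_n\}$ is closed and contains $0$ and $[\max_{i\le n}Y_i,\infty)$. The function $\widehat M$ is affine on each component of its complement. Let $u<v\le u+b$.

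For $t\ge u$ in $\mathcal C\cup\{u\}$,

$$\widehat M(t)-\widehat M(u)\le M_n(t)-M_n(u)\le\int_u^tS+T(b+t-u).$$

The right-hand side is concave in $t$, and $v$ lies between two such points, between which $\widehat M$ is affine. The inequality between the outer terms thus extends to $t=v$, which gives $\int_u^v(\widehat S-S)\le2bT$.

For $t\le v$ in $\mathcal C\cup\{v\}$, the positivity of $\mu_n$ gives

$$\widehat M(v)-\widehat M(t)\ge\mu_n((t,v])\ge\int_{(t,v]}\omega\,d\mu_n\ge\int_t^v\omega S-T(4b+v-t).$$

The right-hand side is convex in $t$, and $u$ lies between two such points, between which $\widehat M$ is affine. The inequality between the outer terms extends to $t=u$, which gives $\int_u^v(\widehat S-S)\ge-5bT$.

*Step 2: moments of $T$.* Consider a totally ordered, pointwise measurable family of functions $0\le f\le F$, and let

$$Z=\sup_f\Big|\frac1n\sum_{i\le n}f(Y_i)-\mathbb Ef(Y)\Big|.$$

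Such a family is VC-subgraph, with index at most $2$. By van der Vaart and Wellner (1996, Theorems 2.6.7, 2.14.1 and 2.14.5),

$$\mathbb E[Z^4]^{1/4}\le C\left(n^{-1/2}\mathbb E[F^2(Y)]^{1/2}+n^{-3/4}\mathbb E[F^4(Y)]^{1/4}\right),$$

with a numerical constant $C$. If $F\le B$ and $\mathbb E[F(Y)]\le m$, this implies

$$\mathbb E[Z^4]^{1/4}\le C\left(\sqrt{Bm/n}+B/n\right).\tag{25}$$

For $0<\rho\le2(1+u)$, apply (25) to the functions $y\mapsto\int_{((u-\rho)_+,t]}\omega\,d\mu^y$, indexed by $t\in[(u-\rho)_+,u+\rho]$. Here we may take $B=6(1+u)$ and $m=2\rho S(u)$. We get

$$\mathbb E\Big[\sup_{|t-u|\le\rho}V(t)^4\Big]^{1/4}\le CS(u)\left(\sqrt{\rho/N(u)}+1/N(u)\right).\tag{26}$$

Next, let $\Delta(x)=n^{-1}\sum_{i\le n}\mathbf 1_{\{Y_i>x\}}-\mathbb P(Y>x)$ and $\Delta^*=\sup_{x\ge u}|\Delta(x)|$. By (25), with $B=1$ and $m=S(u)$,

$$\mathbb E[(\Delta^*)^4]^{1/4}\le CS(u)\left(N(u)^{-1/2}+N(u)^{-1}\right).\tag{27}$$

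For $t\ge u$, integration by parts gives $V(t)=2\int_u^t\Delta-t\Delta(t)+u\Delta(u)$. Hence $|V(t)|\le5(t-u)\Delta^*$ when $t-u>1+u$. Consequently,

$$T\le5\Delta^*+\sum_{\rho}\frac2\rho\sup_{|t-u|\le\rho}|V(t)|,$$

where $\rho$ runs over the numbers $2^ib\le2(1+u)$, $i\in\mathbb N$. Inserting (26) and (27) and summing the geometric series proves the lemma. $\square$

#### 6.7.2. Proof of Lemma 6.2

Fix $j^*$, and write $D_j=\|t_j-h\|_w^2$ and $\operatorname{pen}(j)=z8^j/n$. For a given $j$, let $i=\max\{j,j^*\}$ and

$$u=\frac{w(t_j-t_{j^*})}{\|t_j-t_{j^*}\|_w},\qquad v=u\,(t_j+t_{j^*}),\qquad \phi(x)=\int_0^xv+xv(x)-2u(x)-2xu'(x).$$

We take $u=0$ if the denominator vanishes. Let $\xi_j$ be the centred empirical mean of $\phi$ over $Y_{n+1},\dots,Y_{2n}$. Then

$$\gamma_w(t_j)-\gamma_w(t_{j^*})=D_j-D_{j^*}+\xi_j\|t_j-t_{j^*}\|_w .$$

We also have $|\xi_j|\,\|t_j-t_{j^*}\|_w\le\xi_j^2+(D_j+D_{j^*})/2$. The definition of $\widehat\jmath$ thus gives

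$$D_{\widehat\jmath}\le3D_{j^*}+2\operatorname{pen}(j^*)+2\sum_{j\le j^*}\xi_j^2+2\sum_{j>j^*}\left(\xi_j^2-\operatorname{pen}(j)\right)_+.\tag{28}$$

The function $u$ is continuous on $\mathbb R_+$, is supported in $[0,z]$, and is a polynomial of degree at most $r+1$ on each cell of level $i$. Since $w\le1$, it satisfies $\|u\|_S\le1$. On a cell, $S$ varies by a factor at most $e^L$. Equivalence of norms on polynomials gives

$$\|u'\|_S\le C2^i,\qquad u^2S\le C2^i,\qquad (u')^2S\le C8^i.$$

Moreover $|v|\le2\Gamma2^i|u|$. By (3), $\mathbb P(Y>x)\le S(x)$ and $xf_Y(x)\le S(x)$. Hence

$$\mathbb E\Big[\Big(\int_0^Yv\Big)^2\Big]\le z\|v\|_S^2,\qquad \mathbb E[Y^2v^2(Y)]\le z\|v\|_S^2,$$

$$\mathbb E[Y^2u'(Y)^2]\le z\|u'\|_S^2,\qquad \mathbb E[u^2(Y)]\le\sup_{[0,1]}u^2+\|u\|_S^2 .$$

As $z\ge1$, we obtain

$$\mathbb E[\phi^2(Y)]\le C\Gamma^2z4^i,\qquad \|\phi\|_\infty^2\le C\Gamma^2z^28^i/S(z).$$

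In particular $\mathbb E[\xi_j^2]\le C\Gamma^2z4^i/n$. Taking $j^*=0$ in (28) proves (9).

Now assume $2^J\le\Gamma N(z)$. Then $\|\phi\|_\infty^2/n^2\le C\Gamma^3z4^i/n$. The inequality of Rosenthal (1970) gives

$$\mathbb E[\xi_j^8]\le C\left\{\left(\frac{\mathbb E[\phi^2(Y)]}n\right)^4+\frac{\mathbb E[\phi^8(Y)]}{n^7}\right\}\le C_\Gamma\left(\frac{z4^i}n\right)^4 .$$

For $j>j^*$ we have $i=j$, and therefore

$$\mathbb E\left[(\xi_j^2-\operatorname{pen}(j))_+\right]\le\frac{\mathbb E[\xi_j^8]}{\operatorname{pen}(j)^3}\le C_\Gamma2^{-j}\frac zn .$$

Finally, $\sum_{j\le j^*}\mathbb E[\xi_j^2]\le C_\Gamma(j^*+1)4^{j^*}z/n\le C_\Gamma\operatorname{pen}(j^*)$. Inserting these two bounds in (28) proves (10). $\square$

## References

K. E. Andersen and M. B. Hansen. Multiplicative censoring: density estimation by a series expansion approach. *J. Statist. Plann. Inference*, 98:137–155, 2001.

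D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56:36–67, 2020.

S. Brenner Miguel and N. Phandoidaen. Multiplicative deconvolution in survival analysis under dependency. arXiv:2107.05267, 2021.

E. Brunel and F. Comte. Hazard regression with noncompactly supported bases. *Canad. J. Statist.*, 49, 2021. Preprint hal-02615228.

E. Brunel, F. Comte, and V. Genon-Catalot. Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST*, 25:570–590, 2016.

G. Chagny, F. Comte, and A. Roche. Adaptive estimation of the hazard rate with multiplicative censoring. Preprint hal-01362694, 2016.

F. Comte, S. Gaïffas, and A. Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.*, 47:1171–1196, 2011.

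D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B*, 54:41–81, 1992.

C. Durot and H. P. Lopuhaä. A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.*, 8:2479–2513, 2014.

A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543, 2014.

A. Juditsky and S. Lambert-Lacroix. On minimax density estimation on $\mathbb R$. *Bernoulli*, 10:187–220, 2004.

E. Mammen. Estimating a smooth monotone regression function. *Ann. Statist.*, 19:724–740, 1991.

A. W. Marshall. Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 174–176. Cambridge University Press, 1970.

S. Plancade. Model selection for hazard rate estimation in presence of censoring. *Metrika*, 74:313–347, 2011.

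H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

M. Sart. About the optimal estimation of a density with infinite support under Hellinger loss. *Electron. J. Stat.*, 18:4526–4577, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

B. van Es, G. Jongbloed, and M. van Zuijlen. Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.*, 26:2395–2406, 1998.

Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika*, 76:751–761, 1989.

F. Yang and R. F. Barber. Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.*, 13:646–677, 2019.

C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.*, 30:528–555, 2002.
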